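# Covert Release of Users' Spatial Regions: A Square-Root Threshold for Euler Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Euler histograms count the users' convex regions that meet a query rectangle. Once perturbed for differential privacy, such a histogram is covert only if it still agrees with some collection of regions. Existing post-processing enforces a few necessary conditions for this. We ask how much accuracy an efficient algorithm must give up to guarantee it, and we determine the exponent. For regions of diameter at most $k$ cells on an $n\times n$ grid, we describe all linear consistency constraints by one linear program of polynomial size. We round its solution to actual convex regions, changing every range count by $O(\sqrt{k\log n}+\log^{5/2}n)$. Conversely, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm distinguishes histograms of actual regions from histograms at distance more than $k^{1/2-\eta}$ from all of them, for any $\eta>0$. Unconditionally, an integer histogram can satisfy every valid linear constraint and still be at distance $k^{1/2-o(1)}$ from every histogram of actual regions.

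**Keywords:** Differential Privacy · Euler Histograms · Constrained Inference · Hardness of Approximation

## 1 Introduction

Location services often summarise a user by a region, such as the neighbourhood where they spend most of their time. Analysts want to know how many of these regions meet a given rectangle. An Euler histogram answers such queries exactly for convex regions, by keeping a count at every face, edge and vertex of a grid [7].

Fanaeepour and Rubinstein [14] release this structure under differential privacy. They call a release *consistent* if all its answers agree with one collection of bodies. They also seek *covertness*: a recipient should be unable to tell from the counts that noise was added. Their post-processing imposes three families of local linear constraints and then rounds each count. They suggest tightening the constraints as future work.

Those constraints are necessary, but they are not sufficient. Give count 1 to the four faces and four inner edges of a $2\times2$ block, and count 0 to everything else. All three families are satisfied. Yet each of the four cells reports one user, while the whole block reports none.

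One could keep adding constraints to exclude such examples. We ask where that process ends. *Can a noisy Euler histogram be efficiently turned into the histogram of actual convex bodies, and at what cost in accuracy?*

With unlimited computation the cost is a factor of two, since the closest true histogram will do. In polynomial time there is also an additive cost. Up to lower-order factors, it is the square root of the ratio $k=B/d$ of body diameter to cell size.

**Contributions.**

- We give a polynomial-size linear program for the cone generated by the histograms of convex bodies of bounded diameter. No valid linear constraint can tighten it (Lemma 2).
- We convert arbitrary noisy answers into actual bodies with additive loss $O(\sqrt{k\log n}+\log^{5/2}n)$ (Theorem 1). This makes any private mechanism covert (Corollary 1).
- Our main result is that the exponent $1/2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even if an arbitrary multiplicative loss is allowed too (Theorem 2).
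- We prove, without complexity assumptions, that linear constraints and integrality together leave a gap of $k^{1/2-o(1)}$. We also show that exact consistency is NP-hard to test (Theorem 3).

## 2 Related Work

Euler histograms are due to Beigel and Tanin [7]. Euler integration for sensor networks rests on the same principle [4]. The closest work to ours is [14]; its authors later studied private parameter tuning for spatial histograms [15]. We know of no earlier result on the complexity of deciding, or approximating, whether an Euler histogram comes from convex bodies.

Restoring consistency by linear programming and rounding goes back to Barak et al. [3]. Their program has a variable for every possible record, which here would mean a variable for every digitised convex shape. Least-squares inference is standard for hierarchies of point counts [10, 17]. Requiring actual records can carry a statistical cost [1], and for marginals it carries a computational cost [28].

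Our upper bound adapts known methods: dynamic programming over convex polygons [13], antipodal pairs [27], flow formulations of dynamic programs [20], and rounding by discrepancy and matrix factorisation [2, 19, 21]. Discrepancy also governs the noise needed for private range counting [22, 23].

Tight hardness for the discrepancy of general set systems appears in [8], and exact consistency is NP-hard in discrete tomography [16]. Our reduction must withstand polynomially large errors in every count, against arbitrary convex bodies. It uses the graphs of Ruzsa and Szemerédi [25] and a new rigidity lemma, in the spirit of the reconstruction attacks of Dinur and Nissim [11]. Table 1 compares the guarantees.

**Table 1.** Post-processing of noisy Euler histograms.

| Approach | Constraints | Output comes from bodies | Rounding loss |
|---|---|---|---|
| [14] | Three local families | Not always | $1/2$ per count |
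| This work | All valid linear constraints | Always | $\sqrt k\,\mathrm{polylog}\,n$ per query, optimal exponent |

## 3 Preliminaries

### 3.1 Euler Histograms

We scale the cell size to 1 and work in $\Omega=(0,n)^2$, with $n\ge2$. The *components* of the grid are its closed faces, closed interior edges and interior vertices. A *histogram* $H$ assigns a number to each component. A *query* is a rectangle $R$ that is a union of faces. Its answer is
$$H(R)=F-E+V,$$
where $F,E,V$ are the total counts of the faces, inner edges and inner vertices of $R$.

The answers determine the counts, so we identify $H$ with its vector of answers. For any vector $y$ indexed by queries, put $\|y\|=\max_R|y(R)|$.

For a compact convex set $K\subset\Omega$, let $h_K$ have count 1 on the components that meet $K$ and count 0 elsewhere. Additivity of the Euler characteristic [18] says that, for compact convex sets $C_i$,
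$$\sum_i c_i\mathbf 1_{C_i}=0\quad\Longrightarrow\quad\sum_i c_i\mathbf 1[C_i\ne\emptyset]=0.\tag{1}$$
It gives the familiar identity $h_K(R)=\mathbf 1[K\cap R\neq\emptyset]$. Intersecting with each component in turn, it also shows that every linear identity among indicators $\mathbf 1_K$ holds among the histograms $h_K$.

### 3.2 Differential Privacy

A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* if
$$\Pr[\mathcal M(X)\in C]\le e^\epsilon\Pr[\mathcal M(X')\in C]+\delta$$
for every event $C$ and all databases $X,X'$ that differ in one body. Post-processing preserves this property. For $\epsilon<1$ and $0<\delta\le 1/2$, it is achieved by Gaussian noise whose standard deviation is $O(\sqrt{\log(1/\delta)}/\epsilon)$ times the $L_2$-sensitivity [12].

### 3.3 Tools

We use the following published results.

**T1. Sign conditions** [5, Ch. 13]. Given integer polynomials of fixed degree in a fixed number of variables, one can list in polynomial time all the sign patterns they attain, with a real algebraic point for each.

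**T2. Gram–Schmidt walk** [2, Thm. 1.3]. Given vectors $v_j$ with $\|v_j\|_2\le1$ and numbers $x^0_j\in[-1,1]$, one can sample $x_j\in\{-1,1\}$ in polynomial time so that $\mathbb E\exp\langle\theta,\sum_j(x_j-x^0_j)v_j\rangle\le\exp(20\|\theta\|_2^2)$ for all $\theta$.

**T3. Random signs** [26, Lemmas 26.8 and 26.9]. Let $\xi$ be a vector of independent uniform signs. For unit vectors $v_1,\dots,v_J$, we have $\mathbb E\max_j|\langle\xi,v_j\rangle|\le\sqrt{2\ln(2J)}$. For a bounded set $\mathcal Z$, the contraction principle gives
$$\mathbb E\sup_{z\in\mathcal Z}\sum_e\xi_e\max(z_e,0)\le\mathbb E\sup_{z\in\mathcal Z}\langle\xi,z\rangle.$$

**T4. Progression-free sets** [6]. One can construct, in time polynomial in $m$, a set $A\subseteq[m]$ of size $m\,e^{-O(\sqrt{\log m})}$ with no nontrivial three-term arithmetic progression.

**T5. Triangle decomposition** [9]. It is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles.

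## 4 Problem Statement

### 4.1 Assumptions

As in [14], bodies are convex and of bounded Euclidean diameter. Fix an integer $k$ with $1\le k\le 2n$. A *body* is a nonempty compact convex subset of $\Omega$ of diameter at most $k$. Points and segments are allowed. A *population* is a finite multiset $X$ of bodies, and its histogram is $H_X=\sum_{K\in X}h_K$.

**Definition 1.** A histogram is *realisable* if it equals $H_X$ for some population $X$. It is *fractionally realisable* if it is a non-negative real combination of the histograms $h_K$ of bodies.

Realisability is the consistency property P3 of [14]. It implies their covertness property P4. The fractionally realisable histograms form a polyhedral cone, which is the convex hull of the realisable ones. They are therefore exactly the histograms that satisfy every valid linear constraint.

**Problem 1.** Given rational noisy answers $y$, find a realisable histogram close to $y$.

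### 4.2 Evaluation Metrics

We measure utility by the largest change in a query answer. The benchmark is
$$\operatorname{dist}(y)=\min_X\|H_X-y\|.$$
An algorithm is efficient if it runs in time polynomial in $n$ and the bit length of $y$. Multiplicities of bodies are written in binary.

## 5 Algorithms and Analysis

There are two stages. *Fit* finds the closest fractionally realisable histogram, as a weighted sum of bodies. *Balance* rounds the weights to integers.

Both stages use a description of $h_K$ by quadrants. Let $Q_1(p),\dots,Q_4(p)$ be the closed north-east, north-west, south-west and south-east quadrants with apex $p$. Let $\operatorname{box}(K)$ be the bounding box of $K$, and put
$$W_j(K)=\{p\in\mathbb Z^2\cap\operatorname{box}(K):Q_j(p)\cap K=\emptyset\}.$$

**Lemma 1.** *Let $R=[x_1,x_2]\times[y_1,y_2]$ be a possibly degenerate lattice rectangle, with corners $r_1=(x_1,y_1)$, $r_2=(x_2,y_1)$, $r_3=(x_2,y_2)$, $r_4=(x_1,y_2)$. Then*
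$$\mathbf 1[K\cap R\ne\emptyset]=\mathbf 1[\operatorname{box}(K)\cap R\neq\emptyset]-\sum_{j=1}^4\mathbf 1[r_j\in W_j(K)].\tag{2}$$
*Moreover $h_K=h_{K'}$, where $K'$ is the convex hull of $K\cap\mathbb Z^2$ together with a leftmost, a rightmost, a highest and a lowest point of $K$.*

*Proof.* If the box misses $R$, all terms vanish. If $K$ meets $R$, it meets every $Q_j(r_j)$, and both sides equal 1.

Suppose that the box meets $R$ but $K$ does not. A line strictly separates $K$ from $R$, so some $Q_j(r_j)$ misses $K$. By symmetry take $j=1$. A highest point of $K$ has height at least $y_1$, so it lies to the left of $x_1$. A rightmost point has abscissa at least $x_1$, so it lies below $y_1$. Hence $r_1\in\operatorname{box}(K)$, and $r_1\in W_1(K)$.

No second quadrant misses $K$. The union of two adjacent quadrants is an axis-parallel half-plane containing $R$. The complement of $Q_1(r_1)\cup Q_3(r_3)$ has two connected components, $\{x<x_1,\,y>y_2\}$ and $\{x>x_2,\,y<y_1\}$. In either case, if $K$ missed both quadrants then its box would miss $R$. This proves (2).

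Taking $R$ to be a point shows that the four sets $W_j(K)$ partition the lattice points of $\operatorname{box}(K)\setminus K$. The sets $W_j(K')$ partition the same points, and $W_j(K)\subseteq W_j(K')$ because $K'\subseteq K$. So $W_j(K)=W_j(K')$ for each $j$, and (2) gives $h_K=h_{K'}$. ∎

### 5.1 Algorithm: Fit

**Lemma 2.** *In time polynomial in $n$ one can construct an acyclic network, with arcs labelled by integer histograms, whose label sums along source–sink paths are exactly the histograms $h_K$ of bodies. A corresponding body can be computed from each path.*

*Proof.* First fix $z=(z_1,\dots,z_4)\in\Omega^4$. Let $\Pi$ consist of these points and the lattice points of $[0,n]^2$. We build a network for the bodies that are convex hulls of subsets of $\Pi\cap\Omega$.

*Polygons as sequences.* The normals, of both signs, to differences of points of $\Pi$ cut the circle of directions into $2J$ open arcs. Number the arcs anticlockwise modulo $2J$, and choose a direction $\theta_i$ in arc $i$. Let $t_i$ be the direction separating arcs $i$ and $i+1$, turned anticlockwise by a right angle.

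A convex polygon $K$ with vertices in $\Pi$ has a unique maximiser $p_i$ of $\langle\theta_i,\cdot\rangle$, and
$$p_{i+1}-p_i\in\mathbb R_{\ge0}\,t_i\quad\text{for all }i.\tag{3}$$
Conversely, let a cyclic sequence in $\Pi$ satisfy (3). As $j$ goes once round from $i$, the value $\langle\theta_i,p_j\rangle$ is first non-increasing and then non-decreasing. So the sequence is the sequence of maximisers of its convex hull. The diameter of the hull is $\max_i|p_i-p_{i+J}|$, since these differences are the vertices of $K-K$.

*Counts as sums.* Say that $(i,p)$ *excludes* a component $\sigma$ if $\langle\theta_i,p\rangle<\min_{q\in\sigma}\langle\theta_i,q\rangle$. This does not depend on the choice of $\theta_i$ in its arc.

The vectors $\theta$ with $\max_K\langle\theta,\cdot\rangle<\min_\sigma\langle\theta,\cdot\rangle$ form an open convex cone that omits the origin. It is nonempty exactly when $K$ misses $\sigma$. So the indices $i$ for which $(i,p_i)$ excludes $\sigma$ form a proper cyclic interval, nonempty exactly in that case. The count of $h_K$ at $\sigma$ is therefore
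$$1-\#\{i:(i+1,p_{i+1})\text{ excludes }\sigma\text{ and }(i,p_i)\text{ does not}\}.\tag{4}$$

*The network.* A node in layer $i\in\{0,\dots,J\}$ records an initial pair $(p_0,p_J)$ and a current pair $(p_i,p_{i+J})$. Each pair consists of points of $\Pi\cap\Omega$ at distance at most $k$. An arc to the next layer advances both current points according to (3), and its label is minus the contribution of these two steps to the number subtracted in (4).

The source is joined, with the all-ones label, to the layer-0 nodes whose two pairs agree. The layer-$J$ nodes whose current pair is the reverse of their initial pair are joined to the sink, with label zero. Paths correspond to the required bodies and have the required label sums.

*Varying $z$.* The labelled network depends on $z$ only through the signs of coordinate differences, of $\det(p-q,p'-q')$, and of $|p-q|^2-k^2$, for $p,q,p',q'\in\Pi$. These are $O(n^8)$ polynomials of degree at most two in eight variables. By T1, choose one $z$ for each sign pattern attained in $\Omega^4$, and join the resulting networks in parallel. By Lemma 1, every $h_K$ occurs. ∎

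**Algorithm.** Let $\lambda_a$ be the label of arc $a$. Solve the linear program
$$t^*=\min\Big\{\Big\|\sum_a\varphi_a\lambda_a-y\Big\| : \varphi\ge0\text{ is a source–sink flow of any value}\Big\}.$$
Decompose an optimal flow into paths. This gives polynomially many bodies $K_j$ with weights $\omega_j\ge0$.

**Utility.** The program ranges over exactly the fractionally realisable histograms. Thus $\|\sum_j\omega_jh_{K_j}-y\|=t^*\le\operatorname{dist}(y)$. The least-absolute-deviations objective of [14] can be minimised over the same cone.

### 5.2 Algorithm: Balance

**Lemma 3.** *There are efficiently computable vectors $\alpha_R,\beta_K$ with $h_K(R)=\langle\alpha_R,\beta_K\rangle$ and $\|\alpha_R\|_2^2,\|\beta_K\|_2^2\le\gamma$, where $\gamma=O(\sqrt k+\log^2n)$.*

*Proof.* It suffices to factorise each of the five terms of (2) so that the product of the two norm bounds is $O(\sqrt k+\log^2 n)$. We can then rescale and concatenate.

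An interval $[a,b]$ meets $[x_1,x_2]$ with indicator $\mathbf 1[a\le x_2]-\mathbf 1[b<x_1]$. By decomposition into dyadic intervals, each comparison is an inner product of 0/1 vectors with $O(\log n)$ ones. Taking a tensor product over the two axes factorises the box term with norm product $O(\log^2n)$.

Now partition $W=W_j(K)$ into maximal dyadic squares of lattice points. We claim that $O(k/2^i)$ of them have side $2^i$, where necessarily $2^i\le k+1$. The parent of a maximal square meets $W$ but is not contained in it. Only $O(k/2^i)$ parents straddle the boundary of the box. The others lie in the box and straddle the boundary of the monotone set $\{p:Q_j(p)\cap K=\emptyset\}$. There is at most one of these on each diagonal pointing into the quadrant, and the claim follows.

Give $\beta$ the entry $2^{i/4}$ at each maximal square of side $2^i$. Give $\alpha$ the entry $2^{-i/4}$ at each dyadic square of side $2^i\le k+1$ that contains $r_j$. Then $\langle\alpha,\beta\rangle=\mathbf 1[r_j\in W]$, with $\|\alpha\|_2^2=O(1)$ and $\|\beta\|_2^2=\sum_iO(k2^{-i/2})=O(k)$. ∎

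**Algorithm.** Apply T2 with $v_j=\beta_{K_j}/\sqrt\gamma$ and $x_j^0=2(\omega_j-\lfloor\omega_j\rfloor)-1$. Output $\lfloor\omega_j\rfloor+(1+x_j)/2$ copies of $K_j$.

**Utility.** The answer to $R$ changes by $\frac{\sqrt\gamma}2\langle\alpha_R,\sum_j(x_j-x_j^0)v_j\rangle$, which is subgaussian with parameter $O(\gamma)$. There are $O(n^4)$ queries. So with probability at least $1/2$, all answers change by $O(\gamma\sqrt{\log n})$. We check this event and repeat until it holds.

### 5.3 Full Theoretical Analysis

Running the two stages in turn proves the following.

**Theorem 1.** *Given $y$, one can compute in expected polynomial time a number $t^*$ and a population $X$ such that*
$$t^*\le\operatorname{dist}(y)\le\|H_X-y\|\le t^*+\rho,\qquad\rho=O\big(\sqrt{k\log n}+\log^{5/2}n\big).$$

**Corollary 1.** *Any release with maximum query error $a$ can be efficiently converted, with the same privacy guarantee, into a population with maximum query error at most $2a+\rho$. For $\epsilon<1$ and $0<\delta\le1/2$, an efficient $(\epsilon,\delta)$-differentially private mechanism outputs a population whose maximum query error is*
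$$O\big((\sqrt k+\log^2n)\sqrt{\log n\,\log(1/\delta)}\,/\epsilon\big)$$
*with probability at least $1-1/n$.*

*Proof.* The true data show that $\operatorname{dist}(y)\le a$. The first claim follows from Theorem 1, the triangle inequality and post-processing. For the second, add Gaussian noise to $\sum_K\beta_K$, whose sensitivity is at most $2\sqrt\gamma$, and take inner products with the $\alpha_R$. A union bound gives the stated error, which dominates $\rho$. ∎

## 6 Lower Bounds

**Theorem 2.** *Fix $\eta\in(0,1/2)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomised polynomial-time algorithm distinguishes, with success probability $2/3$, between*
$$\operatorname{dist}(H)=0\qquad\text{and}\qquad\operatorname{dist}(H)>k^{1/2-\eta}.$$
*This holds even when $n=k$ and $H$ is a fractionally realisable histogram with non-negative integer counts.*

Under the same assumption, no efficient algorithm returns a realisable histogram within
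$$f\cdot\operatorname{dist}(y)+k^{1/2-\eta}\,\mathrm{polylog}\,n$$
of $y$, for any factor $f=f(n,k)$. Comparing its output with its input would decide the problem of Theorem 2 with $\eta/2$ in place of $\eta$. This applies even if the algorithm does not exhibit the bodies.

**Theorem 3.** *(a) For infinitely many $k=n$ there is an integer histogram $H$ such that $2H$ is realisable and $\operatorname{dist}(H)\ge\sqrt k\,e^{-O(\sqrt{\log k})}$. (b) Deciding realisability is NP-hard under deterministic reductions.*

The histogram in (a) satisfies every valid linear constraint. Constrained inference followed by rounding of counts leaves it unchanged, however the linear constraints are tightened.

The idea of the proofs is that a histogram of triangles records their edges, but not how the edges are grouped into triangles. Finding a population should therefore amount to finding a triangle decomposition. The difficulty is that an approximate solution may use quite different bodies, with curved sides. We first show that a random set of edges cannot be imitated in this way.

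### 6.1 Rigidity of Random Lines

Fix a positive even integer $L$ and a positive integer $w$. A *curve* is a continuous concave function $u:[0,L]\to[-4L,4L]$. Its *chord* $c_u$ is the affine function that agrees with it at $0$ and $L$. Its *rise*, *thickness* and *trace* are
$$r(u)=u(L)-u(0),\qquad s(u)=1+\max(u-c_u),\qquad \operatorname{tr}(u)=\{(x,\lfloor u(x)\rfloor):x=0,\dots,L\}.$$

A *$w$-line* is an affine curve $e$ with $e(0),e(L)\in w\mathbb Z$. Distinct $w$-lines of equal rise have disjoint traces. A curve $u$ *shadows* $e$ if $|u-e|<w/8$ at both $0$ and $L$. Each curve shadows at most one $w$-line.

Two multisets $\mathcal T,\mathcal U$ of curves are *$D$-close* if, for all integers $x\in[0,L]$ and $y$, their numbers of members with value at least $y$ at $x$ differ by at most $D$. Taking $y=-4L$ shows that their sizes differ by at most $D$. Summing over $y$ then shows that, if $|\mathcal T|\le N$,
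$$\Big|\sum_{u\in\mathcal U}u(x)-\sum_{e\in\mathcal T}e(x)\Big|=O(N+DL)\qquad(x=0,\dots,L).\tag{5}$$

**Lemma 4 (Rigidity).** *Let $\mathcal P$ be a set of $P$ distinct $w$-lines, let $N\ge P$, and let $D\ge0$. For $S\subseteq\mathcal P$, consider all $D$-close pairs $(\mathcal T,\mathcal U)$ in which $\mathcal T$ is a set of at most $N$ distinct $w$-lines with $\mathcal T\cap\mathcal P=S$. Let $Z(S)$ be the largest number, over these pairs, of lines in $S$ that no member of $\mathcal U$ shadows. For uniformly random $S$,*
$$\mathbb E Z(S)=O\Big(\frac{(N+DL)\log^2L}{\sqrt w}+D\sqrt{PL}\Big).$$

*Proof.* Let $\xi_e=1$ for $e\in S$ and $\xi_e=-1$ for $e\in\mathcal P\setminus S$. For a function $f$ on lattice points, define $a(f)\in\mathbb R^{\mathcal P}$ by
$$a(f)_e=\frac1{L+1}\sum_{p\in\operatorname{tr}(e)}f(p).$$

Call $e$ *aligned* with a curve $u$ if $|r(e)-r(u)|\le w/16$, and *transverse* otherwise. Write
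$$a(\mathbf 1_{\operatorname{tr}(u)})=b(u)+q(u),$$
where $b(u)$ keeps the aligned coordinates and $q(u)$ keeps the transverse ones. The aligned lines have a common rise, so $b(u)\ge0$ and $\|b(u)\|_1\le1$. For a $w$-line $e$, the vector $b(e)$ is the $e$-th unit vector if $e\in\mathcal P$, and zero otherwise.

*Step 1: the total thickness is small.* Concavity gives $s(u)\le1+2u(L/2)-u(0)-u(L)$. The expression $2u(L/2)-u(0)-u(L)$ vanishes on lines. By (5), every pair in the statement therefore satisfies
$$\sum_{e\in\mathcal T}s(e)+\sum_{u\in\mathcal U}s(u)\le M:=C(N+DL)\tag{6}$$
for an absolute constant $C$.

*Step 2: a trace splits into simple pieces.* Fix a curve $u$, and write $s=s(u)$ and $c=c_u$. The least concave majorant of $\operatorname{tr}(u)$ is a polygonal chain with lattice vertices and at most $L$ edges. It lies below $u$ and has the same trace.

We delete its inner vertices one at a time, each time cutting off the triangle of least area formed by three consecutive vertices (compare [24]). Let $v_j$ be the resulting chain with $j$ edges. All these chains satisfy $c-1<v_j\le c+s-1$. Their traces thus lie in the band
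$$\mathcal B=\{(x,y)\in\mathbb Z^2:0\le x\le L,\ |y-c(x)|\le s+1\}.$$

Shear so that $v_1$ is horizontal, and scale the axes by $1/L$ and $1/s$. Then $v_j$ is a concave chain in a unit square, of length at most 3. For $j\ge2$, some two consecutive edges have total length at most $6/(j-1)$. So, in the original coordinates, the triangle cut from $v_j$ has area at most $\frac92Ls/(j-1)^2$.

Put $X_j^+=\operatorname{tr}(v_j)\setminus\operatorname{tr}(v_{j-1})$ and $X_j^-=\operatorname{tr}(v_{j-1})\setminus\operatorname{tr}(v_j)$. Every point of $X_j^+$ lies in that lattice triangle, strictly above its base. Pick's theorem gives $|X_j^-|=|X_j^+|\le9Ls/(j-1)^2$. Hence
$$\mathbf 1_{\operatorname{tr}(u)}=\mathbf 1_{\operatorname{tr}(v_1)}+\sum_{j\ge2}(\mathbf 1_{X_j^+}-\mathbf 1_{X_j^-})\tag{7}$$
is a signed sum of indicators of sets $X\subseteq\mathcal B$ with $\sum_X\sqrt{|X|}=O(\sqrt{Ls}\log L)$. Each set is determined by a sign and at most three lattice points. So only $L^{O(1)}$ sets occur over all curves.

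*Step 3: transverse contributions are small.* Let $e$ be transverse to $u$, and put $t=|r(e)-r(u)|$, so that $w/16<t\le16L$. Where $\operatorname{tr}(e)$ meets $\mathcal B$ we have $|e(x)-c(x)|\le3s$. Thus $|\operatorname{tr}(e)\cap\mathcal B|=O(sL/t)$.

The lines whose traces contain a given point have distinct rises in $w\mathbb Z$. The sum of $1/t$ over the transverse ones is therefore $O(\log L/w)$. For $X\subseteq\mathcal B$, it follows that
$$\sum_{e\text{ transverse}}|X\cap\operatorname{tr}(e)|^2\le\sum_{p\in X}\ \sum_{\substack{e\text{ transverse}\\p\in\operatorname{tr}(e)}}|\operatorname{tr}(e)\cap\mathcal B|=O\Big(\frac{|X|\,sL\log L}w\Big).$$

Apply $a$ to (7) and keep the transverse coordinates. This expresses $q(u)$ as a signed sum of vectors whose Euclidean norms total
$$O\Big(\sqrt{\frac{s\log L}{Lw}}\Big)\sum_X\sqrt{|X|}=O\Big(\frac{s\log^{3/2}L}{\sqrt w}\Big).$$
Each vector is determined by its set $X$ and the omitted rise, if there is one. The vectors thus belong to a fixed family of size $L^{O(1)}$. Applying T3 to the normalised nonzero members of this family gives
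$$\mathbb E\sup_u\frac{|\langle\xi,q(u)\rangle|}{s(u)}=O\Big(\frac{\log^2L}{\sqrt w}\Big).\tag{8}$$

*Step 4: count errors contribute little.* Let $\deg(p)$ be the number of lines of $\mathcal P$ whose traces contain $p$. These numbers sum to $P(L+1)$, over $O(L^2)$ points. By Cauchy–Schwarz,
$$\mathbb E\sup_{\|f\|_\infty\le2D}\langle\xi,a(f)\rangle\le\frac{2D}{L+1}\sum_p\sqrt{\deg(p)}=O(D\sqrt{PL}).\tag{9}$$

*Step 5: contraction.* Given a pair $(\mathcal T,\mathcal U)$, let
$$z=\mathbf 1_S-\sum_{u\in\mathcal U}b(u),\qquad f=\sum_{e\in\mathcal T}\mathbf 1_{\operatorname{tr}(e)}-\sum_{u\in\mathcal U}\mathbf 1_{\operatorname{tr}(u)}.$$
Closeness gives $\|f\|_\infty\le2D$. Since $\sum_{\mathcal T}b(e)=\mathbf 1_S$, we have $z=a(f)-\sum_{\mathcal T}q(e)+\sum_{\mathcal U}q(u)$. By (6), $z$ lies in
$$\mathcal Z=\{a(f):\|f\|_\infty\le2D\}+M\operatorname{conv}\{\pm q(u)/s(u):u\text{ a curve}\}.$$
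This set does not depend on $S$.

Write $z_e^+=\max(z_e,0)$. The key observation is that $z_e\le0$ whenever $\xi_e=-1$. Hence
$$\sum_ez_e^+=\sum_e\xi_ez_e^+\le\sup_{\zeta\in\mathcal Z}\sum_e\xi_e\zeta_e^+.$$
By T3, (8) and (9), the right-hand side has expectation $O(M\log^2L/\sqrt w+D\sqrt{PL})$.

Finally, suppose that $b(u)_e>0$ and $s(u)\le w/16$. The two traces meet, so $|c_u-e|<s(u)\le w/16$ somewhere. Since $e$ is aligned with $u$, it follows that $u$ shadows $e$. The curves in $\mathcal U$ with $s(u)>w/16$ number at most $16M/w$, and each has $\|b(u)\|_1\le1$. So at most $\sum_ez_e^++16M/w$ lines of $S$ are unshadowed. Maximising over pairs and taking expectations proves the lemma. ∎

### 6.2 From Graphs to Histograms

A *fractional decomposition* of a graph gives its triangles non-negative weights that sum to 1 on every edge. Let $G$ be a nonempty tripartite graph, without isolated vertices, that has a fractional decomposition. Each pair of parts is then joined by the same number $g$ of edges, and each part has at most $g$ vertices. Every vertex has equally many neighbours in the two other parts.

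**Packing copies.** To tolerate errors near $\sqrt L$, Lemma 4 needs nearly $L^2$ lines, although there are only $O(L)$ positions for their ends. We therefore pack many copies of $G$ onto few vertices, using the construction of [25] to avoid creating new triangles.

Fix $m$ and take $A\subseteq[m]$ from T4. On three copies of $[3m]$, form the union of the $P=m|A|$ triangles
$$\tau=(\tau_1,\tau_2,\tau_3)=(x,\,x+a,\,x+2a),\qquad x\in[m],\ a\in A.$$
Each edge determines its $\tau$. The union has no other triangle, since any triangle gives a solution of $a+a'=2a''$ in $A$.

Let $G_\tau$ be the copy of $G$ in which a vertex $v$ of part $i$ is renamed $(v,\tau_i)$. For a set $S$ of the triangles $\tau$, put $\Gamma_S=\bigcup_{\tau\in S}G_\tau$. The copies are edge-disjoint. Projecting to second coordinates shows that every triangle of $\Gamma_S$ lies in a single copy.

**Drawing.** Fix $w$, and put $L=6mgw$ and $n=k=4L$. Translate the grid so that $\Omega=(-1,4L-1)^2$. Each part has at most $3mg$ possible vertices. Place them, independently of $S$, at distinct points with heights in $w\mathbb Z$ on the respective segments
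$$\{0\}\times[0,L],\qquad\{L\}\times[2L,3L],\qquad\{2L\}\times[0,L].$$
Each triangle $T$ of $\Gamma_S$ is now a body, with $o=(L,3L/2)$ in its interior.

Orient the edges from part 1 to part 2, from 2 to 3, and from 3 to 1. Write $opq$ and $op$ for the convex hulls of the points named. Subdividing $T$ at $o$ and applying (1) gives
$$h_T=h_o+\sum_{(p,q)\text{ an edge of }T}(h_{opq}-h_{op}).$$
Define the integer histogram
$$H_S=g|S|\,h_o+\sum_{(p,q)\text{ an edge of }\Gamma_S}(h_{opq}-h_{op}).$$
Every fractional decomposition $\omega$ of $\Gamma_S$ has total weight $g|S|$, so
$$H_S=\sum_T\omega_Th_T.\tag{10}$$
Thus $H_S$ is always fractionally realisable. It is realisable if $G$ has a triangle decomposition.

**Proposition 1.** *Suppose that $G$ has no triangle decomposition. Let $0\le\Delta\le P/L$, and let $S$ be uniformly random. Then*
$$\mathbb E\Big[\frac{|S|}P\,\mathbf 1[\operatorname{dist}(H_S)\le\Delta]\Big]=O\Big(\frac{g^2\log^2L}{\sqrt w}+g\Delta\sqrt{\frac LP}\Big).$$

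*Proof.* Suppose that $\|H_Y-H_S\|\le\Delta$ for a population $Y$. Querying the whole area gives $|Y|\le g|S|+\Delta$.

For an interior grid line with abscissa $x$ and a grid interval $I$ of positive length, (1) gives
$$\mathbf 1[K\text{ meets }\{x\}\times I]=h_K([x-1,x]\times I)+h_K([x,x+1]\times I)-h_K([x-1,x+1]\times I).\tag{11}$$
By (10) and (11), at least $g|S|-3\Delta$ bodies of $Y$ meet the line $x=0$. The same holds for $x=2L$. Discard the at most $8\Delta$ bodies that miss either line. The remaining population $Y'$ has $\|H_{Y'}-H_S\|\le9\Delta$.

*Three families of curves.* For $K\in Y'$, let $u_K$ and $\ell_K$ be its upper and lower boundary functions on $[0,2L]$. Let $\mathcal U_1,\mathcal U_2,\mathcal U_3$ be the multisets of curves
$$u_K(x),\qquad u_K(L+x),\qquad-\ell_K(2x)\qquad(0\le x\le L),$$
respectively. The same changes of variable turn the edges of $\Gamma_S$ between parts 1 and 2, parts 2 and 3, and parts 1 and 3 into sets $\mathcal T_1,\mathcal T_2,\mathcal T_3$. Each consists of $g|S|$ distinct $w$-lines.

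One of these curves has value at least $y$ at $x$ exactly when its body meets a corresponding vertical ray. By (10) and (11), $\mathcal T_j$ and $\mathcal U_j$ are therefore $D$-close with $D=27\Delta$. Note that $DL=O(P)$.

*Most edges are shadowed.* For each of the $3g$ edges of $G$, apply Lemma 4 with $N=gP$, taking $\mathcal P$ to be the lines of its $P$ possible copies. The relevant $\mathcal T_j$ meets $\mathcal P$ in the copies indexed by $S$. So the total number of unshadowed lines in the three families is at most a quantity $Z^*(S)$, independent of $Y$, with
$$\mathbb EZ^*(S)=O\Big(\frac{g^2P\log^2L}{\sqrt w}+g\Delta\sqrt{PL}\Big).\tag{12}$$

Assign each shadowed line of $\mathcal T_j$ to one body whose $j$-th curve shadows it. A body receives at most one line from each family. The number of bodies that receive three lines is therefore at least
$$3g|S|-Z^*-2|Y'|\ge g|S|-Z^*-2\Delta.$$

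*Most bodies have narrow ends.* Each vertex of part 1 has equally many neighbours in parts 2 and 3. So $\sum_{\mathcal T_1}e(0)+\sum_{\mathcal T_3}e(0)=0$, and (5) gives
$$\sum_{K\in Y'}\big(u_K(0)-\ell_K(0)\big)=O(gP).$$
Families 2 and 3 give the same bound at abscissa $2L$. All the terms are non-negative. Hence all but $O(gP/w)$ bodies have $u_K-\ell_K<w/2$ at both $0$ and $2L$.

*Recovering triangles.* Take a body that has narrow ends and receives three lines. On each of the three vertical segments, the two assigned edges that end there have endpoints less than $w/8+w/2+w/8<w$ apart. These endpoints coincide, so the three edges form a triangle of $\Gamma_S$.

Different bodies give edge-disjoint triangles. Each copy of $G$ contains at most $g-1$ edge-disjoint triangles, so there are at most $(g-1)|S|$ such bodies. Consequently, whenever $\operatorname{dist}(H_S)\le\Delta$,
$$|S|\le Z^*(S)+2\Delta+O(gP/w).$$
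The proposition follows from (12). ∎

### 6.3 Choice of Parameters

Let $m\ge g^6$ be large, and choose
$$w=g^4\lceil\log m\rceil^5,\qquad\Delta=\frac{\sqrt{P/L}}{g\log m}.$$
Then $L=O(m^{11/6}\log^5m)$ and $P=m^2e^{-O(\sqrt{\log m})}$. So $P\ge L$ and $\Delta\le P/L$. The bound in Proposition 1 is $O(1/\sqrt{\log m})$. Chebyshev's inequality gives $\Pr[|S|<P/4]\le4/P$. Thus, if $G$ has no triangle decomposition,
$$\Pr[\operatorname{dist}(H_S)\le\Delta]=O(1/\sqrt{\log m}),\qquad\text{where }\ \Delta\ge\sqrt k\;g^{-6}e^{-O(\sqrt{\log m})}.\tag{13}$$

*Proof of Theorem 2.* Take an instance $G$ of T5 and delete its isolated vertices. Test by linear programming whether it has a fractional decomposition, and reject it if not.

Otherwise set $m=\max(m_0,g^{\lceil12/\eta\rceil})$, where $m_0$ is a large constant depending on $\eta$. Sample $S$ and compute $H_S$, in time polynomial in $g$. Since $k\ge m$, (13) gives $\Delta\ge k^{1/2-\eta}$.

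If $G$ has a triangle decomposition, then $\operatorname{dist}(H_S)=0$. If it has none, then $\operatorname{dist}(H_S)>k^{1/2-\eta}$ with probability at least $0.99$. An algorithm distinguishing these cases would put an NP-complete problem in BPP. ∎

*Proof of Theorem 3.* (a) Let $G$ be the graph of the barycentric subdivision of a fixed triangulation of the projective plane. Its three parts are the vertices, edges and faces of the triangulation. Its triangles are exactly the faces of the subdivision, and every edge lies in two of them. Weights $1/2$ therefore form a fractional decomposition, and (10) shows that $2H_S$ is realisable.

A triangle decomposition would select exactly one of the two triangles at each edge. Orienting the selected triangles as $1\to2\to3$ and the others in reverse would orient the projective plane, which is impossible. Now apply (13) with $g$ fixed and $m\to\infty$.

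(b) Map instances of T5 that have no fractional decomposition to the unrealisable example of Section 1. For the others, take $m=1$ and $A=\{1\}$, so that there is a single $\tau$. Take $\Delta=0$ and $w=Cg^5$. For a large enough integer constant $C$, the bound in Proposition 1 is below $1/2$. Its left-hand side equals $\frac12\mathbf 1[H_{\{\tau\}}\text{ is realisable}]$. So $H_{\{\tau\}}$ is realisable exactly when $G$ has a triangle decomposition. ∎

## 7 Concluding Remarks

A noisy Euler histogram can be turned into actual convex regions in polynomial time, at an additive cost of about $\sqrt{B/d}$ per query. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent cannot be lowered. Tighter linear constraints cannot remove the cost either, because integer counts need not come from integer numbers of bodies. For the Gaussian mechanism of Corollary 1, the cost is absorbed by the noise bound.

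The lower bounds concern worst-case inputs to post-processing and to tests of realisability. They do not bound the error of a mechanism that also sees the private data. Our linear program has polynomial size but high degree, and we have not implemented it.

Two questions remain open. Our hard instances have $k=n$, so the complexity of exact realisability for a fixed small $k$ is unsettled. It is also open whether the factor $e^{O(\sqrt{\log k})}$ in Theorem 3 can be made polylogarithmic.
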